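\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact Worst-Case Exponents of Multi-Level Markov Chain Monte Carlo Gradient Algorithms with Polynomially Growing Mixing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-level Markov chain Monte Carlo gradient algorithms drive the mean squared gradient of a smooth objective to zero at rate $N^{-1/2}$, up to logarithms, when the sampler mixes uniformly in the parameter $\theta$. We determine their worst-case rate when the gradient integrand is bounded and the mixing time may grow like $\|\theta\|^q$, $q>0$. We cover predictable preconditioners with spectrum in a fixed positive interval, and multi-level Adagrad and AMSGrad with constant clipping and regularization. For steps $n^{-\gamma}$, $0<\gamma<1$, and truncation levels $n^{\alpha}$, $0<\alpha\le1$, we prove upper and lower bounds with the same exponent. For $\gamma=\alpha=1/2$, it equals $(1-q)/(2-q)$ if $q<1$, and convergence can fail if $q\ge1$. Its supremum over power-law schedules is $2/(4+q)$ for $q\le2$ and $1/(1+q)$ for $q\ge2$. The lower bounds use one-dimensional, non-convex, coercive objectives. In the main example the gradient estimates are exactly unbiased, and their variance carries the iterates uphill, towards parameters where the variance is larger still.
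\end{abstract}

\section{Introduction}

Many learning problems require minimizing a function $V:\R^d\to\R$ whose gradient is an expectation under a distribution $\pi_\theta$ that can only be sampled by Markov chain Monte Carlo (MCMC). An average over $T$ steps of the chain has bias of order $1/T$. Randomized Multi-Level Monte Carlo \citep[MLMC,][]{giles,blanchet} reproduces the mean of this average with $\mathcal O(\log T)$ steps in expectation. It was applied to optimization with Markovian data by \citet{dorfman} and \citet{beznosikov}. Building on the analysis of biased adaptive methods by \citet{surendran}, \citet{source} introduced multi-level versions of Adagrad and AMSGrad for kernels $P_\theta$ that depend on the parameter. With steps of order $n^{-1/2}$ and truncation levels of order $n^{1/2}$, they bound the mean squared gradient after $N$ iterations by $\mathcal O(N^{-1/2}\log^2N)$.

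Their analysis needs ergodicity constants that do not depend on $\theta$, although the iterates are unconstrained. Samplers, however, often slow down as the parameter grows. This is a classical difficulty in stochastic approximation. \citet{younes} gives sufficient conditions for convergence when ergodicity rates deteriorate, while \citet{amp} and \citet{av} stabilize the recursion by reinitializations or expanding projections. Divergence caused by poor mixing has been observed in Boltzmann machines \citep{fischer}. A separate literature treats unbiased gradients whose variance grows with the parameter \citep{gladyshev,alacaoglu,wu}. For quadratic growth, the complexity of finding a gradient of norm $\epsilon$ is of order $\epsilon^{-6}$ \citep{fazla}. To our knowledge, these works do not give the rate of an unprojected recursion with decreasing steps when both bias and variance grow with the parameter.

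We determine this rate for mixing times of order at most $\|\theta\|^q$. It results from a feedback. Estimation errors increase the gradients met along the trajectory, larger gradients let the iterates travel farther, and farther parameters produce larger errors. Our upper bound controls this feedback, and our examples show that it can operate at full strength. For smooth objectives with a bounded gradient integrand, and for the algorithms of \citet{source} with constant spectral bounds, clipping and regularization, the contributions are the following.
\begin{itemize}
\item We find the worst-case exponent for all $q>0$, all steps $n^{-\gamma}$ with $0<\gamma<1$, and all truncation levels $n^\alpha$ with $0<\alpha\le1$. The lower bound holds for every $\alpha>0$.
\item For $\gamma=\alpha=1/2$, the exponent $1/2$ is lost for every $q>0$, and convergence is lost for $q\ge1$. This happens with exactly unbiased estimates. The example is a version of the ratchet of \citet{buttiker} and \citet{landauer}, whose teeth are scaled so that the growing mixing time compensates for the decreasing steps.
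\item We identify a transition at $q=2$. Beyond it, every power-law schedule is polynomially slower, in probability, than MLMC gradient descent with a constant step chosen from the horizon.
\item We give a strictly convex likelihood with a three-state Metropolis--Hastings sampler, whose mixing time is exponential in $\theta$, on which the algorithms diverge with positive probability for every $\gamma\in(0,1)$ and every truncation sequence.
\end{itemize}
Section~\ref{sec:background} describes the algorithms and Section~\ref{sec:results} states the rates. Section~\ref{sec:mh} presents the Metropolis--Hastings example. The proofs are in the appendices.

\section{Multi-level adaptive optimization with parameter-dependent mixing}
\label{sec:background}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $a\wedge b$ for the minimum and $a_+$ for the positive part. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Each kernel $P_\theta$ on the state space $\mathbb X$ has an invariant probability $\pi_\theta$, and its mixing time is
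\[
\tmix(\theta)=\min\Big\{k\ge1:\ \sup_{x\in\mathbb X}\mathsf d_{\mathrm{tv}}\big(P_\theta^k(x,\cdot),\pi_\theta\big)\le1/4\Big\}.
\]

\paragraph{Multi-level gradient estimates.} The gradient is $\nabla V(\theta)=\int H_\theta(x)\,\pi_\theta(\mathrm dx)$. At iteration $n\ge0$, we draw a chain $(X_i)_{i\ge1}$ with kernel $P_{\theta_n}$ and a fixed initial law $\mu$. Independently, we draw $t_{n+1}$ with $\Prob(t_{n+1}=2^k)=2^{-k}$ for $k\ge1$. With $\bar H_j=j^{-1}\sum_{i\le j}H_{\theta_n}(X_i)$, the MLMC estimate at truncation level $T_{n+1}$ is
\begin{equation}\label{eq:mlmc}
g_n=\bar H_1+t_{n+1}\big(\bar H_{t_{n+1}}-\bar H_{t_{n+1}/2}\big)\one_{t_{n+1}\le T_{n+1}}.
\end{equation}
Let $\F_n$ be generated by the draws of the iterations before $n$. We set $\E_n=\E[\,\cdot\mid\F_n]$ and denote the bias by $b_n=\E_ng_n-\nabla V(\theta_n)$.

\paragraph{Adaptive algorithms.} From a deterministic $\theta_0$ and $m_{-1}=0$, the iterates follow
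\[
m_n=\rho_1m_{n-1}+(1-\rho_1)g_n,\qquad \theta_{n+1}=\theta_n-\gamma_{n+1}A_nm_n.
\]
Fix $\delta,M>0$ and let $S_n$ be the diagonal matrix with entries $g_{n,i}^2\wedge M^2$. We study the three algorithms of \citet{source} in the configuration for which they obtain the exponent $1/2$.
\begin{enumerate}
\item[(a)] \emph{Preconditioned MLMC gradient descent.} Here $\rho_1=0$, and $A_n$ is symmetric and $\F_n$-measurable, with spectrum in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$.
\item[(b)] \emph{MLMC-Adagrad.} Here $\rho_1=0$ and $A_n=\big(\delta I+(n+1)^{-1}\sum_{k\le n}S_k\big)^{-1/2}$.
\item[(c)] \emph{MLMC-AMSGrad.} Here $\rho_1,\rho_2\in[0,1)$, $W_{-1}=0$, $W_n=\rho_2W_{n-1}+(1-\rho_2)S_n$, and $A_n=(\delta I+\max_{k\le n}W_k)^{-1/2}$ with an entrywise maximum.
\end{enumerate}
In (b) and (c), the spectrum of $A_n$ lies in $[\lambda,\Lambda]$ with $\lambda=(\delta+M^2)^{-1/2}$ and $\Lambda=\delta^{-1/2}$. Unless stated otherwise, the schedules are
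\begin{equation}\label{eq:sched}
\gamma_n=c_\gamma n^{-\gamma},\qquad T_n=c_Tn^\alpha,\qquad c_\gamma>0,\quad c_T\ge1,\quad 0<\gamma<1,\quad\alpha>0.
\end{equation}

\section{Worst-case rates of MLMC-adaptive stochastic gradient algorithms}
\label{sec:results}

A \emph{problem} consists of $V$, $(H_\theta)$, $(P_\theta)$, $\mu$ and $\theta_0$. For a given $q>0$, we use three assumptions.
\begin{itemize}
\item[\textbf{A1}] The function $V$ is bounded below and $\nabla V$ is Lipschitz.
\item[\textbf{A2}] For some $G<\infty$, $\|H_\theta(x)\|\le G$ for all $\theta$ and $x$.
\item[\textbf{A3}] For some $c_{\mathrm{mix}}<\infty$, $\tmix(\theta)\le c_{\mathrm{mix}}(1+\|\theta\|)^q$ for all $\theta$.
\end{itemize}
Assumptions A1 and A2 correspond to those of \citet{source}. Under A3 each kernel is uniformly ergodic, so their conditions H1--H2 hold at each $\theta$. As an example, take the independence sampler with proposal $\mathcal N(0,I_k)$ and target $\mathcal N(0,(1+\theta^2)^{-1}I_k)$. These are the prior and the posterior, at the observation zero, of a linear Gaussian latent model with weight $\theta$. The density ratio has maximum $(1+\theta^2)^{k/2}$, so A3 holds with $q=k$ \citep{mengersen}.

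With $\Gamma_n=\sum_{k=1}^n\gamma_k$, we measure performance by
\[
\Gc_N=\frac1{\Gamma_{N+1}}\sum_{n=0}^N\gamma_{n+1}\|\nabla V(\theta_n)\|^2 .
\]
Thus $\E\Gc_N=\E\|\nabla V(\theta_R)\|^2$ for an independent index $R$ with $\Prob(R=n)\propto\gamma_{n+1}$. These are the weights of \citet{source} up to constant factors, except that they omit $n=0$ for AMSGrad.

\subsection{The worst-case exponent}

Set $s=q(1-\gamma)$. With the convention $x/0=\infty$ for $x>0$, define
\begin{equation}\label{eq:estar}
e_\star=\begin{cases}
\displaystyle\min\left\{1-\gamma,\ \frac{2(\alpha-s)}{(1-q)_+},\ \frac{2(\gamma-s)}{(2-q)_+}\right\}&\text{if }s<\alpha\wedge\gamma,\\[2ex]
0&\text{if }s\ge\alpha\wedge\gamma.
\end{cases}
\end{equation}

\begin{theorem}\label{th:upper}
Assume A1--A3 and \eqref{eq:sched} with $\alpha\le1$. Then, for each of the algorithms (a)--(c) and every $e<e_\star$,
\[
\E\|\nabla V(\theta_R)\|^2=\mathcal O(N^{-e}).
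\]
\end{theorem}

\begin{theorem}\label{th:lower}
Fix $q>0$, schedules \eqref{eq:sched}, and one of the algorithms (a)--(c). There exist $c>0$ and a problem in dimension one satisfying A1--A3 such that, with probability at least $1/2$,
\[
\liminf_{N\to\infty}N^{e_\star}\Gc_N\ge c.
\]
In particular, $\liminf_NN^{e_\star}\E\|\nabla V(\theta_R)\|^2\ge c/2$. The problem has the following properties.
\begin{enumerate}
\item[(i)] The objective is coercive, and $H_\theta(x)$ and $P_\theta(x,\cdot)$ are continuous in $\theta$.
\item[(ii)] If $e_\star<1-\gamma$, then $V(\theta_n)\to+\infty$ on the same event.
\item[(iii)] If $\alpha\ge\gamma$, then $b_n=0$ for all $n$.
\end{enumerate}
\end{theorem}

The problem in Theorem~\ref{th:lower} does not depend on $N$. For (a), it depends on the preconditioners only through $\lambda$ and $\Lambda$.

Formula \eqref{eq:estar} has the following informal reading. Iterates that move steadily under gradients of size $n^{-e/2}$ reach distance $n^{1-\gamma-e/2}$, where the mixing time may be $\tau=n^{q(1-\gamma-e/2)}$. The motion can sustain itself if the bias $\tau/T_n$ is at least $n^{-e/2}$, or if the noise level $\gamma_n\tau$ is at least $n^{-e}$. The two cases of equality give the two fractions. As $q\to0$, the formula tends to the usual exponent $\min\{1-\gamma,2\alpha,\gamma\}$ of biased stochastic gradient methods \citep{surendran}.

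It is less clear that centred noise can produce steady motion. In our example, $V$ is a tilted sequence of teeth. The noise is switched off on most of each descending part, which the iterate crosses by gradient descent. It is switched on over each ascending part, which the iterate crosses by diffusion. The net motion is uphill.

\subsection{Choice of the schedules}

\begin{corollary}\label{cor:half}
Let $\gamma=\alpha=1/2$. Then $e_\star=(1-q)/(2-q)$ for $0<q<1$. For $q\ge1$ and each of the algorithms (a)--(c), there is a problem satisfying A1--A3, with unbiased estimates, on which $\liminf_N\E\|\nabla V(\theta_R)\|^2>0$.
\end{corollary}

For $0<q<1$, this exponent lies strictly between two natural guesses. Evaluating the mixing time at distance $n^{1/2}$, which a bounded drift can reach, gives $(1-q)/2$. Evaluating it at distance $n^{1/4}$, which bounds the range of exact gradient descent, gives $(2-q)/4$.

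\begin{corollary}\label{cor:best}
For every $q>0$,
\[
\sup_{0<\gamma<1,\ \alpha>0}e_\star=\begin{cases}2/(4+q)&\text{if }q\le2,\\1/(1+q)&\text{if }q\ge2.\end{cases}
\]
For $q<2$, the supremum is attained at $\alpha=\gamma=(2+q)/(4+q)$. For $q\ge2$, it is approached as $\alpha=\gamma$ decreases to $q/(1+q)$, and $e_\star=0$ at the limit.
\end{corollary}

The next statement follows from a standard stopping argument and serves as a benchmark. At $q=2$, its exponent $1/3$ corresponds to the $\epsilon^{-6}$ complexity recalled in the introduction.

\begin{proposition}\label{prop:horizon}
Assume A1--A3. Given $N\ge2$, run (a) with the constant schedules $\gamma_n=N^{-(2+q)/(4+q)}/\log N$ and $T_n=N$. Then $N^{2/(4+q)}\Gc_N/\log N$ is bounded in probability as $N\to\infty$.
\end{proposition}

For $q>2$ we have $2/(4+q)>1/(1+q)$. Since Theorem~\ref{th:lower} holds with probability at least $1/2$, every schedule \eqref{eq:sched} then loses a power of $N$ in the worst case against this constant step.

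\section{Application to a Metropolis--Hastings sampler}
\label{sec:mh}

Let $\mathbb X=\{-1,0,1\}$ and $\pi_\theta(x)\propto\rme^{\theta x}$. For data with empirical mean $1/2$, the negative log-likelihood and its gradient integrand are
\[
V(\theta)=\log(\rme^{-\theta}+1+\rme^\theta)-\theta/2,\qquad H_\theta(x)=x-1/2.
\]
The function $V$ is strictly convex and coercive, and A1--A2 hold. Arrange the states on a path in the order $0,-1,1$. Propose each neighbour with probability $1/2$, and stay put with the remaining probability. Let $P_\theta$ be the resulting Metropolis--Hastings kernel and start every chain at $0$. Each $P_\theta$ is irreducible and aperiodic on a finite set. For $\theta\ge0$, it leaves $0$ with probability $\rme^{-\theta}/2$.

\begin{proposition}\label{prop:mh}
For this problem, take any $\theta_0$, any steps as in \eqref{eq:sched}, any deterministic levels $T_n\in[1,\infty]$, and any of the algorithms (a)--(c). With positive probability, $\theta_n\to+\infty$ and $V'(\theta_n)\to1/2$.
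\end{proposition}

Proposition 3.7 of \citet{source} derives their bias and moment assumptions from H1--H2. Together with their Corollary 3.2, it would imply convergence here. It must therefore be read with ergodicity constants that are uniform in $\theta$.

\section{Discussion}

The exponent $1/2$ of the multi-level algorithms (a)--(c) does not survive any polynomial growth of the mixing time, and \eqref{eq:estar} gives the exponent that replaces it. Once $\alpha\ge\gamma$, longer chains do not improve the worst case, because the obstruction comes from the variance.

Our bounds match up to a factor $N^{o(1)}$. The lower bounds concern the randomized iterate of these particular algorithms, with power-law schedules and constant clipping and regularization. They do not cover projected methods, unclipped accumulators, or selection of the best iterate. The kernels in Theorem~\ref{th:lower} are built for the purpose, and convex objectives or particular samplers may allow faster rates.

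\appendix

\section{Controls of the estimates and of the updates}

In Appendices A and B, $C$ denotes a finite constant that may change from line to line. It may depend on the problem and on the algorithm, but not on $n$ or $N$. The first lemma is a variant of the bounds of \citet{dorfman}.

\begin{lemma}\label{lem:moments}
Under A2--A3, for all $n\ge0$,
\[
\|b_n\|\le\frac{8G\,\tmix(\theta_n)}{T_{n+1}},\qquad \E_n\|g_n\|^2\le CG^2\,\tmix(\theta_n)(1+\log T_{n+1}).
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_n$, $\tau=\tmix(\theta)$ and $h=\nabla V(\theta)$. The Dobrushin coefficient of $P_\theta^\tau$ is at most $1/2$. Hence $\sup_x\|P_\theta^kH_\theta(x)-h\|\le2G\,2^{-\lfloor k/\tau\rfloor}$, and these bounds sum to $4G\tau$ over $k\ge0$. It follows that $\|\E_n\bar H_j-h\|\le4G\tau/j$. Expanding the square and conditioning on the earlier state in each product gives $\E_n\|\bar H_j-h\|^2\le16G^2\tau/j$.

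Let $\bar T\in(T_{n+1}/2,T_{n+1}]$ be a power of two. Averaging \eqref{eq:mlmc} over $t_{n+1}$ gives a telescoping sum, so $\E_ng_n=\E_n\bar H_{\bar T}$. This proves the first bound. For the second, each of the $\log_2\bar T$ levels $t$ contributes a multiple of $t\,\E_n\|\bar H_t-\bar H_{t/2}\|^2\le96G^2\tau$.
\end{proof}

Set $J_n=\gamma_{n+1}(\|g_n\|+\|m_{n-1}\|)$. Since the steps are non-increasing, Jensen's inequality and an exchange of sums give
\begin{equation}\label{eq:momentum}
\sum_{k<n}\gamma_{k+1}\|m_k\|\le\sum_{k<n}\gamma_{k+1}\|g_k\|,\qquad\sum_{k<n}J_k^2\le4\sum_{k<n}\gamma_{k+1}^2\|g_k\|^2.
\end{equation}
The next lemma puts the three algorithms in a common form. It uses the auxiliary sequence that appears in the AMSGrad proof of \citet{source}.

\begin{lemma}\label{lem:reduction}
For each of (a)--(c), there are $\F_n$-measurable vectors $\tilde\theta_n$ with $\tilde\theta_0=\theta_0$, $\F_n$-measurable symmetric matrices $B_n$ with spectrum in $[\lambda,\Lambda]$, and random variables $a_n\ge0$, such that surely
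\[
\tilde\theta_{n+1}=\tilde\theta_n-\gamma_{n+1}B_ng_n+\Delta_n,\qquad\|\Delta_n\|\le Ca_nJ_n,\qquad\sum_{k\ge0}a_k^2\le C,\qquad\sum_{k<n}a_k\le C\log(n+1).
\]
Moreover, $\tilde\theta_n$, $\tilde\theta_{n+1}$ and $\theta_{n+1}$ are within distance $CJ_n$ of $\theta_n$. Here $C$ depends only on $d$ and on the parameters of the algorithm.
\end{lemma}

\begin{proof}
For (a), take $\tilde\theta_n=\theta_n$, $B_n=A_n$ and $a_n=0$. For (b) and (c), set $\chi=\rho_1/(1-\rho_1)$, $A_{-1}=\Lambda I$, $\gamma_0=\gamma_1$, and
\[
\tilde\theta_n=\theta_n-\chi\gamma_nA_{n-1}m_{n-1},\qquad B_n=A_{n-1},\qquad a_n=\|A_n-A_{n-1}\|+\frac1{n+1}.
\]
The identity $(1+\chi)m_n=g_n+\chi m_{n-1}$ gives the recursion with
\[
\Delta_n=\gamma_{n+1}(A_{n-1}-A_n)g_n+\chi(\gamma_nA_{n-1}-\gamma_{n+1}A_n)m_{n-1}.
\]
The bound on $\Delta_n$ follows from $\gamma_n-\gamma_{n+1}\le C\gamma_{n+1}/(n+1)$. In (b), each entry of the averaged accumulator changes by at most $M^2/(n+1)$, so $a_n\le C/(n+1)$. In (c), the entries of $A_n$ are non-increasing, so $\sum_n\|A_n-A_{n-1}\|\le d\Lambda$. This bounds both sums. The distance bounds follow from the definitions.
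\end{proof}

\section{Upper bounds}

\subsection{Proof of Theorem~\ref{th:upper}}

Since $\Gc_N\le G^2$, we may assume $0<e<e_\star$. Define
\[
D_n=1+\sum_{k<n}\E\big[\gamma_{k+1}\|b_k\|^2+\gamma_{k+1}^2\|g_k\|^2\big].
\]

\paragraph{Bounding the gradients.} By A1, the bound $\|\nabla V\|\le G$ and Lemma~\ref{lem:reduction},
\[
V(\tilde\theta_{k+1})\le V(\tilde\theta_k)-\gamma_{k+1}\langle\nabla V(\theta_k),B_kg_k\rangle+C(J_k^2+a_k^2).
\]
The conditional mean of the inner product is at least $\lambda\|\nabla V(\theta_k)\|^2/2-C\|b_k\|^2$. Summing and using \eqref{eq:momentum}, we get
\begin{equation}\label{eq:energy}
\sum_{k<n}\gamma_{k+1}\E\|\nabla V(\theta_k)\|^2\le CD_n.
\end{equation}

\paragraph{Bounding the distance travelled.} For $n\ge1$, write
\[
\theta_n-\theta_0=(\theta_n-\tilde\theta_n)+\sum_{k<n}\Delta_k-\sum_{k<n}\gamma_{k+1}B_k(g_k-\E_kg_k)-\sum_{k<n}\gamma_{k+1}B_k\big(\nabla V(\theta_k)+b_k\big).
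\]
By Lemma~\ref{lem:reduction} and the Cauchy--Schwarz inequality, the first two terms have squared norm at most $C\sum_{k<n}J_k^2$. The third is a martingale with second moment at most $CD_n$. By \eqref{eq:energy}, the fourth has second moment at most $C\Gamma_nD_n$. Therefore
\begin{equation}\label{eq:radius}
\E\|\theta_n-\theta_0\|^2\le C(1+\Gamma_n)D_n.
\end{equation}
With $w_n=(1+\|\theta_n\|)/n^{1-\gamma}$ and $y_n=D_n/n^{1-\gamma}$, this gives $\E w_n^2\le Cy_n$.

\paragraph{Other moments.} Let $Y_k=1+t_k\one_{t_k\le T_k}$, so that $\|g_{k-1}\|\le GY_k$. By \eqref{eq:momentum}, $w_n\le C(1+\sum_{k=1}^n\xi_k)$, where the variables $\xi_k=\gamma_kY_k/n^{1-\gamma}$ are independent. Because $\alpha\le1$, they are bounded by a constant, so $\E\rme^{\xi_k}\le1+C\E\xi_k$. Also $\E Y_k\le1+\log_2T_k$, so $\sum_{k\le n}\E\xi_k\le C\log(n+1)$. Hence $\E\exp(w_n/C)\le C(n+1)^C$.

For $j>2$, splitting at a large multiple of $\log(n+1)$ now gives
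\[
\E w_n^j\le C_j\log^{j-2}(n+1)\,\E w_n^2+C_jn^{-2}.
\]
The last term can be absorbed, since $w_n^2\ge n^{-2}$. With Jensen's inequality for $j\le2$, we obtain for every $j>0$
\begin{equation}\label{eq:wj}
\E w_n^j\le C_j\log^j(n+1)\,y_n^{(j/2)\wedge1}.
\end{equation}

\paragraph{Conclusion.} By A3, $\tmix(\theta_k)\le Ck^sw_k^q$ for $k\ge1$. Lemma~\ref{lem:moments} and \eqref{eq:wj}, with $j=2q$ and $j=q$, yield
\[
n^{1-\gamma}y_n\le C+C\sum_{k=1}^{n-1}k^{-\gamma}\log^{2q+1}(k+1)\Big\{k^{-2(\alpha-s)}y_k^{q\wedge1}+k^{-(\gamma-s)}y_k^{(q/2)\wedge1}\Big\}.
\]
Since $e<e_\star$, each of the three numbers
\[
1-\gamma,\qquad2(\alpha-s)+e(q\wedge1),\qquad\gamma-s+e\big((q/2)\wedge1\big)
\]
exceeds $e+\eta$ for some $\eta>0$. Suppose that $K\ge1$ and $y_k\le Kk^{-e}$ for $1\le k<n$. Then $y_n\le C'Kn^{-e-\eta}$, with $C'$ independent of $K$ and $n$. Choose $n_0$ with $C'n_0^{-\eta}\le1$, and then $K\ge1$ such that $y_k\le Kk^{-e}$ for $k\le n_0$. By induction, $y_n\le Kn^{-e}$ for all $n$. Finally, \eqref{eq:energy} gives $\E\Gc_N\le Cy_{N+1}$.\qed

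\subsection{Proof of Proposition~\ref{prop:horizon}}

Let $\eta$ be the constant step and $\varrho=N^{1/(4+q)}$, so that $N\eta=\varrho^2/\log N$. Let $\nu$ be the first time at which $\|\theta_n-\theta_0\|>\varrho$. The proofs of \eqref{eq:energy} and \eqref{eq:radius} apply to the stopped iterates, with the $k$th summand multiplied by the $\F_k$-measurable factor $\one_{k<\nu}$. For (a), their constants do not depend on the steps. By Lemma~\ref{lem:moments}, the stopped version of $D_{N+1}$ is at most
\[
1+CN\eta\,\varrho^{2q}N^{-2}+CN\eta^2\varrho^q\log N\le C.
\]
Hence $\Prob(\nu\le N)\le C(1+N\eta)/\varrho^2\to0$ and $\E[\Gc_N\one_{\nu>N}]\le C/(N\eta)$. Markov's inequality concludes the proof.\qed

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{th:lower}}

If $e_\star=1-\gamma$, take a one-point state space, $V(\theta)=\sqrt{1+\theta^2}$, $H_\theta=V'(\theta)$ and $\theta_0=1$. The first term of $\Gc_N$ gives the result. From now on, $e=e_\star<1-\gamma$.

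\paragraph{Exponents.} Set
\[
\beta=\frac e{2(1-\gamma)}\in[0,\tfrac12),\qquad r=1-\gamma-\frac e2=(1-\gamma)(1-\beta),\qquad p=\Big(\alpha-\frac e2\Big)\wedge(\gamma-e).
\]
We claim that $0<p\le qr$. If $e=0$, this is the condition $\alpha\wedge\gamma\le s$. If $e>0$, then $s<\alpha\wedge\gamma$, and by \eqref{eq:estar} the numbers
\[
\alpha-\frac e2-qr=\alpha-s-\frac{e(1-q)}2,\qquad\gamma-e-qr=\gamma-s-\frac{e(2-q)}2
\]
are non-negative and one of them vanishes. So $p=qr$. We distinguish two cases.
\begin{itemize}
\item The \emph{variance case} is $p=\gamma-e$. It always applies when $\alpha\ge\gamma$.
\item The \emph{bias case} is $p=\alpha-e/2<\gamma-e$. If in addition $e>0$, the first number above vanishes. Then $q<1$, and $\alpha=qr+e/2<1-\gamma$.
\end{itemize}

\paragraph{The objective.} The construction has three parameters, $\bar\ell\in(0,1]$, $\kappa>0$ and $u_*\in2\pi\mathbb N$, to be fixed below. With $\langle u\rangle=(1+u^2)^{1/2}$, define for $u\in\R$
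\[
\ell(u)=\bar\ell\langle u\rangle^{-\beta},\qquad\tau(u)=1+\kappa\langle u\rangle^{p/(1-\gamma)},\qquad\sigma(u)=(\sin u)_+\one_{u\ge u_*},\qquad v(u)=\sigma(u)-\frac14.
\]
The map $u\mapsto\int_0^u\ell$ is an increasing diffeomorphism of $\R$. Let $U$ be its inverse, and write $u=U(\theta)$. Set $\theta_0=0$ and
\[
V(\theta)=\int_0^{U(\theta)}\ell(x)^2v(x)\,\mathrm dx,\qquad\text{so that}\qquad V'(\theta)=\ell(u)v(u).
\]
We have $|V'|\le1$. The function $V'$ is locally Lipschitz, and $V''=v'+v\ell'/\ell$ almost everywhere, which is bounded. Since $2\beta<1$, the integral of $\ell^2$ diverges at both ends of the line. On $(-\infty,u_*]$, $v=-1/4$. On $[u_*,\infty)$, $v$ is periodic with mean $1/\pi-1/4>0$, and its centred part contributes a bounded amount to $V$ because $\ell^2$ is non-increasing there. Thus $V$ is coercive and A1 holds.

\paragraph{The sampler.} Let $\mathbb X=\mathbb Z$. Under $P_\theta$, the state $0$ is absorbing. A state $x\ne0$ moves to $x+\sgn x$ with probability $1\wedge(\tau(u)-|x|)_+$, and to $0$ otherwise. Set
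\[
H_\theta(x)=V'(\theta)-\sigma(u)\sgn x,\qquad\sgn0=0.
\]
Then $\pi_\theta$ is the point mass at $0$, the mean of $H_\theta$ under $\pi_\theta$ is $V'(\theta)$, and A2 holds with $G=2$. Moreover $\tmix(\theta)\le\lceil\tau(u)\rceil$ and $1+|\theta|\asymp\langle u\rangle^{1-\beta}$. So $\tmix(\theta)=\mathcal O((1+|\theta|)^{p/r})$, and A3 follows from $p\le qr$. Property (i) holds.

In the variance case, $\mu$ is uniform on $\{-1,1\}$. In the bias case, $\mu$ is the point mass at $1$. Write $u_n=U(\theta_n)$, and let $\ell_n,\tau_n,\sigma_n,v_n$ be the values of the four functions at $u_n$.

\begin{lemma}\label{lem:zeta}
We have $g_n=\ell_nv_n-\sigma_nX_1\zeta_n$, where $\zeta_n$ is independent of $X_1$ given $\F_n$ and satisfies
\[
|\zeta_n|\le2\tau_n,\qquad\E_n\zeta_n^2\le5\tau_n,\qquad\frac12\Big(1\wedge\frac{\tau_n}{T_{n+1}}\Big)\le\E_n\zeta_n\le1\wedge\frac{4\tau_n}{T_{n+1}}.
\]
If $4\le\tau_n\le T_{n+1}/8$, then also $\E_n\zeta_n^2\ge\tau_n/16$.
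\end{lemma}

\begin{proof}
Write $t=t_{n+1}$ and $T=T_{n+1}$. The number $Z$ of non-zero states visited does not depend on the sign $X_1$. It equals $\lfloor\tau_n\rfloor$ or $\lceil\tau_n\rceil$, so $\tau_n/2\le Z\le2\tau_n$. Formula \eqref{eq:mlmc} gives the representation with
\[
\zeta_n=1+\big\{Z\wedge t-2\big(Z\wedge\tfrac t2\big)\big\}\one_{t\le T}.
\]
The term in braces lies in $[-Z,0]$, so $|\zeta_n|\le Z$. It vanishes unless $t>Z$, which has probability at most $2/Z$ given $Z$. This proves the first two bounds. Telescoping gives $\E_n\zeta_n=\E_n[Z\wedge\bar T]/\bar T$ with $\bar T\in(T/2,T]$, which proves the third.

Under the last condition, $Z\ge4$, and the power of two in $[2Z,4Z)$ is at most $T$. It is drawn with probability at least $1/(4Z)$ and gives $\zeta_n=1-Z$. Finally, $(Z-1)^2/(4Z)\ge9Z/64\ge\tau_n/16$.
\end{proof}

In the variance case, $\E_nX_1=0$, so $b_n=0$. This proves (iii).

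\paragraph{The noiseless phase.} Let $n_*$ be the first time at which $u_n>u_*$. For $n<n_*$ we have $g_n=-\ell_n/4$, so the iterates increase and $-m_n\ge(1-\rho_1)\ell_n/4$. Since $U$ is convex on $[0,\infty)$ and $U'(\theta_n)=1/\ell_n$, we get $u_{n+1}-u_n\ge c_0\gamma_{n+1}$ with $c_0=\lambda(1-\rho_1)/4$. In particular, $n_*$ is finite.

It follows that $|g_k|\le\ell(c_0\Gamma_k)\le C\bar\ell(k+1)^{-e/2}$ for $k<n_*$. By \eqref{eq:momentum}, $\theta_n\le C\bar\ell n^r$ for $n\le n_*$. On the other hand, $\theta\ge\bar\ell u^{1-\beta}/2$ when $u\ge1$. Therefore
\begin{equation}\label{eq:initial}
c_0\Gamma_n\le u_n\le C_0\Gamma_n\quad\text{for }n\le n_*,\qquad\text{and hence}\qquad\Gamma_{n_*}\ge u_*/C_0,
\end{equation}
where $C_0$ does not depend on $\bar\ell$, $\kappa$ or $u_*$.

\paragraph{Estimates up to an exit time.} Set $c_1=c_0/8$ and $\epsilon=c_1/16$. For a constant $c_2\ge2\max\{1,C_0,\Lambda\}$, define
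\[
\nu=\inf\{n\ge0:\ u_n\notin[c_1\Gamma_n,c_2\Gamma_n]\}.
\]
By \eqref{eq:initial}, $\nu>n_*$. We shall show that $\nu=\infty$ with probability at least $1/2$. From here on, $C$ and the constants in $\asymp$ may depend on the algorithm, the schedules, $q$ and $c_2$, but not otherwise on $\bar\ell,\kappa,u_*$. The parameter $u_*$ is always chosen last. By \eqref{eq:initial}, taking it large makes $n_*$ surely as large as we wish.

For $n<\nu$ we have $\langle u_n\rangle\asymp(n+1)^{1-\gamma}$, so $\ell_n\asymp\bar\ell(n+1)^{-e/2}$ and $\tau_n-1\asymp\kappa(n+1)^p$. By Lemma~\ref{lem:zeta}, $|g_k|\le C(1+\kappa(n+1)^p)$ for all $k\le n$, and the same bound holds for $|m_{n-1}|$. Since $p>0$, for $u_*$ large and $n_*\le n<\nu$,
\begin{equation}\label{eq:tube}
4\le\tau_n\asymp\kappa n^p,\qquad\Theta_n:=\frac{\gamma_{n+1}\tau_n}{\ell_n^2}\asymp\frac\kappa{\bar\ell^2}\,n^{p+e-\gamma},\qquad\frac{J_n}{\ell_n}\le C\frac\kappa{\bar\ell}\,n^{p+e/2-\gamma}.
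\end{equation}
With $B_n$ from Lemma~\ref{lem:reduction}, define the rescaled increment $z_n=-\gamma_{n+1}B_ng_n/\ell_n$. Lemma~\ref{lem:zeta} gives $\E_nz_n^2\le C\Theta_n\gamma_{n+1}$. We use three test functions,
\[
F_1(u)=u,\qquad F_2(u)=u-\frac{\sin u}2,\qquad F_3(u)=\int_0^u(-\sin x)_+^3\,\mathrm dx.
\]
Their derivatives of orders one to three are bounded. Write
\[
\mathcal D_nF=F'(u_n)\,\E_nz_n+\tfrac12F''(u_n)\,\E_nz_n^2.
\]
The next two paragraphs fix the parameters and bound these quantities for $n_*\le n<\nu$.

\paragraph{Drift in the variance case.} Fix any admissible $c_2$, and set $\kappa=K\bar\ell^2$ with $K\ge1$. By \eqref{eq:tube}, $\Theta_n\asymp K$. Choose $K$ so large that $\lambda\Theta_n\ge96\cdot24^2$. Since $p\le\alpha$, we have $\tau_n\le T_{n+1}/8$ once $\bar\ell$ is small enough. Now
\[
\E_nz_n=-\gamma_{n+1}B_nv_n,\qquad\E_nz_n^2=\gamma_{n+1}^2B_n^2\big(v_n^2+\sigma_n^2\ell_n^{-2}\E_n\zeta_n^2\big).
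\]
We have $1/2\le F_2'\le3/2$ and $\sigma^2F_2''=\sigma^3/2$. The last bound of Lemma~\ref{lem:zeta} therefore gives
\[
\mathcal D_nF_2\ge\gamma_{n+1}B_n\Big\{\frac18-\frac32\sigma_n+\frac{\lambda\Theta_n}{64}\sigma_n^3\Big\}-\Lambda^2\gamma_{n+1}^2.
\]
The term in braces is at least $1/16$. This is immediate if $\sigma_n\le1/24$, and otherwise the cubic term dominates the linear one. Since $2c_1\le\lambda/16$, for $u_*$ large we obtain
\begin{equation}\label{eq:driftV}
\mathcal D_nF_2\ge(2c_1-\epsilon)\gamma_{n+1},\qquad|\mathcal D_nF_1|\le\Lambda|v_n|\gamma_{n+1}\le\frac{c_2}2\gamma_{n+1}.
\end{equation}

\paragraph{Drift in the bias case.} Take $\bar\ell=1/2$ and $\kappa\ge1$. Here
\[
\E_nz_n=\gamma_{n+1}B_n\Big\{\frac14+\sigma_n\Big(\frac{\E_n\zeta_n}{\ell_n}-1\Big)\Big\},\qquad2\kappa\langle u_n\rangle^{\alpha/(1-\gamma)}\le\frac{\tau_n}{\ell_n}\le4\kappa\langle u_n\rangle^{\alpha/(1-\gamma)}.
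\]
Since $u_n\ge c_1\Gamma_n$, we can fix $\kappa$, independently of $c_2$, so that $\tau_n/T_{n+1}\ge2\ell_n$. Lemma~\ref{lem:zeta} then gives $\E_n\zeta_n\ge\ell_n$.

For an upper bound, $\E_n\zeta_n/\ell_n\le2$ if $e=0$. If $e>0$, then $\E_n\zeta_n/\ell_n\le C_1\kappa c_2^{\alpha/(1-\gamma)}$, where $C_1$ does not depend on $c_2$ and $\alpha<1-\gamma$. In both situations, we can fix $c_2$ so large that
\begin{equation}\label{eq:driftB}
2c_1\gamma_{n+1}\le\mathcal D_nF_1=\E_nz_n\le\frac{c_2}2\gamma_{n+1}.
\end{equation}
Since $p+e<\gamma$, \eqref{eq:tube} makes $\Theta_n$ uniformly small when $u_*$ is large. Also $0\le F_3'\le4|v|$, because $v=-1/4$ wherever $\sin u<0$. Hence
\begin{equation}\label{eq:driftB3}
\mathcal D_nF_3\le(2c_2|v_n|+\epsilon)\gamma_{n+1}.
\end{equation}

\paragraph{Control of the remainder.} In both cases there are deterministic $K'\ge1$ and $\omega>0$ such that, for all sufficiently large $u_*$ and $n_*\le n<\nu$,
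\begin{equation}\label{eq:small}
|\E_nz_n|+\E_nz_n^2\le K'\gamma_{n+1},\qquad\frac{J_n}{\ell_n}+\frac1{u_n}\le\omega,
\end{equation}
and $K'\omega$ can be made arbitrarily small. In the variance case, \eqref{eq:tube} allows $K'=CK$ and $\omega=CK\bar\ell$, and we decrease $\bar\ell$ with $K$ fixed. In the bias case, $K'$ is fixed and any $\omega>0$ is allowed once $u_*$ is large.

\begin{lemma}\label{lem:expansion}
Choose $K'\omega$ small enough, and then $u_*$ large enough. With probability at least $1/2$, for $F\in\{F_1,F_2,F_3\}$ and all integers $n$ with $n_*\le n\le\nu$,
\[
\Big|F(u_n)-F(u_{n_*})-\sum_{k=n_*}^{n-1}\mathcal D_kF\Big|\le\epsilon\Gamma_n.
\]
\end{lemma}

\begin{proof}
Let $\Psi=F\circ U$. Then $\Psi'=F'/\ell$ and $\Psi''=(F''-F'\ell'/\ell)/\ell^2$, where the right-hand sides are evaluated at $u=U(\theta)$. Note that $|\ell'/\ell|\le1\wedge|u|^{-1}$.

Fix $n_*\le k<\nu$. By Lemma~\ref{lem:reduction}, the points $\tilde\theta_k$, $\tilde\theta_k+\ell_kz_k$, $\tilde\theta_{k+1}$ and $\theta_{k+1}$ lie in an interval of radius $C\omega\ell_k$ around $\theta_k$. The function $\ell$ varies by at most a factor $\rme$ on intervals of length one. So, for small $\omega$, every $\theta$ in this interval satisfies $|U(\theta)-u_k|\le C\omega$, and
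\begin{equation}\label{eq:psi}
|\ell_k\Psi'(\theta)-F'(u_k)|+|\ell_k^2\Psi''(\theta)-F''(u_k)|\le C\omega.
\end{equation}
Set $Q_k=\Psi(\tilde\theta_k+\ell_kz_k)-\Psi(\tilde\theta_k)$. Since $\tilde\theta_{k+1}=\tilde\theta_k+\ell_kz_k+\Delta_k$,
\[
|Q_k|\le C|z_k|,\qquad|\Psi(\tilde\theta_{k+1})-\Psi(\tilde\theta_k)-Q_k|\le C\omega a_k.
\]
Expand $Q_k$ to second order at the $\F_k$-measurable point $\tilde\theta_k$. By \eqref{eq:psi} and \eqref{eq:small},
\[
|\E_kQ_k-\mathcal D_kF|\le C\omega\big(|\E_kz_k|+\E_kz_k^2\big)\le CK'\omega\gamma_{k+1}.
\]
Sum over $k$. Replacing $\tilde\theta$ by $\theta$ at the two ends costs at most $C\omega$, and $\sum_{k<n}a_k\le C\log(n+1)\le C\Gamma_n$. The error in the statement is thus at most $CK'\omega\Gamma_n+|\mathcal M_n|$, where
\[
\mathcal M_n=\sum_{k<n}(Q_k-\E_kQ_k)\one_{n_*\le k<\nu}.
\]
Choose $K'\omega$ so that the first part is at most $\epsilon\Gamma_n/2$. The process $\mathcal M$ is a martingale. Its $k$th summand has second moment at most $CK'\gamma_{k+1}$, and vanishes unless $\Gamma_k\ge u_*/C_0$. By Lemma~\ref{lem:chow},
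\[
\Prob\Big(\sup_{n\ge1}\frac{|\mathcal M_n|}{\Gamma_n}>\frac\epsilon2\Big)\le\frac{CK'}{\epsilon^2}\sum_{k:\ \Gamma_k\ge u_*/C_0}\frac{\gamma_{k+1}}{\Gamma_{k+1}^2}\le\frac{CK'C_0}{\epsilon^2u_*}.
\]
For $u_*$ large, this is at most $1/6$ for each of the three functions.
\end{proof}

\paragraph{Conclusion.} We work on the event of Lemma~\ref{lem:expansion}. By \eqref{eq:initial}, $2c_1\Gamma_{n_*}\le u_{n_*}\le c_2\Gamma_{n_*}/2$. Use \eqref{eq:driftV} and $|F_2(u)-u|\le1/2$ in the variance case, and \eqref{eq:driftB} in the bias case. For $n_*\le n\le\nu$, this gives
\[
(2c_1-2\epsilon)\Gamma_n-1\le u_n\le(c_2/2+\epsilon)\Gamma_n.
\]
When $u_*$ is large, these bounds place $u_n$ in $[c_1\Gamma_n,c_2\Gamma_n]$. Hence $\nu=\infty$. In particular $\theta_n\to+\infty$, and coercivity proves (ii).

It remains to bound the gradients from below. In the variance case, Lemma~\ref{lem:expansion} for $F_1$ and \eqref{eq:driftV} give, as $n\to\infty$,
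\[
\Lambda\sum_{k<n}\gamma_{k+1}|v_k|\ge(c_1-\epsilon)\Gamma_n-\mathcal O(1).
\]
In the bias case, $F_3(u)=2u/(3\pi)+\mathcal O(1)$ and $2/(3\pi)>1/5$. Lemma~\ref{lem:expansion} for $F_3$ and \eqref{eq:driftB3} give
\[
2c_2\sum_{k<n}\gamma_{k+1}|v_k|\ge(c_1/5-2\epsilon)\Gamma_n-\mathcal O(1).
\]
In both cases, the Cauchy--Schwarz inequality bounds $\liminf_n\Gamma_n^{-1}\sum_{k<n}\gamma_{k+1}v_k^2$ below by a deterministic positive constant. Finally, $V'(\theta_k)^2=\ell_k^2v_k^2$, and $\ell_k\ge\ell(c_2\Gamma_N)\asymp\bar\ell N^{-e/2}$ for $k\le N$. So $\liminf_NN^e\Gc_N\ge c$ for a deterministic $c>0$. The bound in expectation follows from Fatou's lemma.\qed

\subsection{Proof of Corollaries~\ref{cor:half} and~\ref{cor:best}}

For $\gamma=\alpha=1/2$, the condition $s<\alpha\wedge\gamma$ reads $q<1$. The three terms in \eqref{eq:estar} are then $1/2$, $1$ and $(1-q)/(2-q)$, and the last is the smallest. For $q\ge1$, apply Theorem~\ref{th:lower} with $e_\star=0$.

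For Corollary~\ref{cor:best}, first let $q<2$. The first term in \eqref{eq:estar} decreases with $\gamma$ and the third increases. They both equal $2/(4+q)$ at $\gamma=(2+q)/(4+q)$, where $s<\gamma$. When $\alpha=\gamma$, the second term is at least the third.

Now let $q\ge2$. Both fractions are infinite, so $e_\star=1-\gamma$ if $s<\alpha\wedge\gamma$, and $e_\star=0$ otherwise. The condition $s<\gamma$ is equivalent to $\gamma>q/(1+q)$.\qed

\subsection{Proof of Proposition~\ref{prop:mh}}

Let $E_n\in\F_n$ be the event that, at every iteration $k<n$, the first $t_{k+1}$ states of the chain equal $0$. On $E_n$ we have $g_k=-1/2$ for all $k<n$, whatever the truncation levels. Hence
\[
\theta_n\ge x_n:=\theta_0+\lambda(1-\rho_1)\Gamma_n/2.
\]
On $E_n$, a union bound and the inequality $1\wedge x\le\sqrt x$ give
\[
\Prob(E_{n+1}^c\mid\F_n)\le\E_n\big[1\wedge(t_{n+1}\rme^{-\theta_n})\big]\le\rme^{-x_n/2}\sum_{k\ge1}2^{-k/2}\le3\rme^{-x_n/2}.
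\]
This probability is also at most $3/4$, since $t_{n+1}=2$ with probability $1/2$ and the first transition stays at $0$ with probability at least $1/2$. As $\gamma<1$, the series $\sum_n\rme^{-x_n/2}$ converges. Therefore
\[
\Prob\Big(\bigcap_nE_n\Big)\ge\prod_{n\ge0}\Big(1-\min\big\{\tfrac34,\,3\rme^{-x_n/2}\big\}\Big)>0.
\]
On this intersection, $\theta_n\to+\infty$, and so $V'(\theta_n)\to1/2$.\qed

\section{Technical results}

\begin{lemma}\label{lem:chow}
Let $(\mathcal M_n)_{n\ge0}$ be a square-integrable martingale with $\mathcal M_0=0$, and let $(\Gamma_n)_{n\ge1}$ be deterministic, positive and non-decreasing. Then, for all $x>0$,
\[
\Prob\Big(\sup_{n\ge1}\frac{|\mathcal M_n|}{\Gamma_n}>x\Big)\le\frac1{x^2}\sum_{n\ge1}\frac{\E(\mathcal M_n-\mathcal M_{n-1})^2}{\Gamma_n^2}.
\]
\end{lemma}

\begin{proof}
This is the H\'ajek--R\'enyi inequality in the form of \citet{chow}, applied to the submartingale $\mathcal M_n^2$ with weights $\Gamma_n^{-2}$.
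\end{proof}

\end{document}
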